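\documentclass[a4paper,12pt]{amsart}

\usepackage[lmargin=2.4cm,rmargin=2.25cm,bmargin=3cm,tmargin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\unb}{\mathrm{unb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\charfun}[1]{\mathbb{I}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}

\title{Unbiased estimators and the canonical Monte Carlo rate}
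\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Debiasing techniques turn certain multilevel Monte Carlo methods into
unbiased estimators with finite variance and finite expected cost. We
show that, on a convex class of models, every method with the canonical
square root error rate can be debiased without loss of efficiency. If an
arbitrary biased, nonlinear and adaptive algorithm estimates an
expectation with root mean square error $\epsilon$ at simulation cost
$(\gamma^2+o(1))\epsilon^{-2}$ throughout the class, then there is an
exactly unbiased single term estimator whose variance times expected
cost is at most $\gamma^2$ throughout the class. No hierarchy of
approximations is assumed. The minimax risk of unbiased algorithms
equals the limiting minimax risk of all algorithms. When the canonical
rate is unattainable, averages of slightly biased single term estimators
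are optimal up to a universal factor. Counterexamples show that none of
the three assumptions can be dropped.
\end{abstract}

\maketitle
\sloppy

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Multilevel Monte Carlo (MLMC) \citep{heinrich,giles} estimates the
expectation of a random variable which can only be simulated
approximately. In favourable cases it attains a root mean square error
(RMSE) $\epsilon$ at the `canonical' cost $O(\epsilon^{-2})$. The
debiasing techniques of \cite{mcleish} and \cite{rhee-glynn} randomise
the level of approximation, and give unbiased estimators with finite
variance and finite expected cost under similar conditions.
\cite{vihola} proved that stratified versions of these estimators match
the variance and the cost of MLMC asymptotically. He concluded that
unbiasedness often costs next to nothing, and raised the questions of
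what happens at slower rates and of what can be gained by letting the
randomisation depend on the simulated values.

These results compare two particular constructions, both based on a
given hierarchy of approximations with fast enough variance decay. The
purpose of this paper is to compare the best unbiased method with the
best method of any kind. An unbiased estimator with finite variance and
finite expected cost gives the canonical rate by averaging. We prove the
converse: on a convex class of models, \emph{any} algorithm with the
canonical rate implies the existence of such an estimator, with no loss
in the constant. The estimator uses a single sample, and has the single
term form of Rhee and Glynn. The converse cannot be obtained by debiasing
the given algorithm in the usual way, because the canonical rate is
exactly the borderline at which this fails.

The proof builds on ideas from statistics and complexity theory.
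\cite{barankin} characterised the existence of unbiased estimators by
duality, and \cite{vaart} showed that regular estimability at the square
root rate forces a functional to be differentiable. For linear
functionals on convex models and a fixed number of fully observed
samples, \cite{donoho-liu}, \cite{juditsky-nemirovski} and
\cite{polyanskiy-wu} determined the minimax risk up to constant factors.
The last of these works, which obtains additive estimators by dualising
a two-point lower bound, is the closest to ours in method. Reducing an
algorithm which interleaves many samples to one which examines a single
sample is a device used by \cite{lee-valiant} for populations of coins,
and \cite{bendavid-blais} prove a minimax theorem for information per
unit cost in Boolean query complexity. In nested simulation,
\cite{nguyen} recently found criteria both for the canonical rate and for
unbiased estimation, for two explicit families of convex functions. What
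is new here is the passage from an arbitrary algorithm to exact
unbiasedness, with the sharp constant, when each sample can be examined
adaptively and at unbounded cost.

Section \ref{sec:mlmc} recalls MLMC and debiasing, and Section
\ref{sec:general} defines general algorithms. The main result is Theorem
\ref{thm:main} in Section \ref{sec:main}. It is followed by a version
which assumes only square root consistency (Theorem \ref{thm:equiv}) and
by a version for arbitrary rates (Theorem \ref{thm:any-rate}). Section
\ref{sec:info} derives these from two propositions, which are proved in
the appendices. Section \ref{sec:examples} gives consequences for
efficiency at a given model, for dependent randomisation and for nested
simulation. Section \ref{sec:necessity} contains the counterexamples,
and Section \ref{sec:discussion} discusses the scope of the results.

We write $a\vee b\defeq\max\{a,b\}$, $\N\defeq\{1,2,\ldots\}$ and
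$\charfun{\,\cdot\,}$ for an indicator, and we set $0/0=0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multilevel Monte Carlo and debiasing}
\label{sec:mlmc}

Suppose that $\E Y=\sum_{i\ge1}\E\Delta_i$, where $\Delta_i$ can be
simulated at cost $\kappa_i$ and $\E\Delta_i^2\le v_i$. MLMC truncates
the series and estimates each remaining term by a separate average. The
single term estimator \citep{rhee-glynn} draws an independent level $R$
with $\P(R=i)=p_i$ and returns $Z=\Delta_R/p_R$. With $K$ denoting its
cost,
\begin{equation}
  \E Z^2\le\sum_{i\ge1}\frac{v_i}{p_i},\qquad
  \E K=\sum_{i\ge1}p_i\kappa_i,
  \label{eq:rg}
\end{equation}
and $\E Z=\E Y$ if the first series converges. The efficiency of an
unbiased estimator is measured by its inverse relative efficiency (IRE)
$\var(Z)\E K$ \citep{glynn-whitt}. The choice
$p_i\propto\sqrt{v_i/\kappa_i}$ bounds the IRE by
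$(\sum_i\sqrt{v_i\kappa_i})^2$.

Now suppose that we only know of estimators $T_i$ with RMSE of order
$2^{-i/2}$ and cost of order $2^i$. Taking $\Delta_i=T_i-T_{i-1}$ gives
$v_i\kappa_i$ of order one, and the series diverges. Truncating it at
bias $\delta$ gives a product of variance and cost of order
$\log^2(1/\delta)$. This loss appears in the general bias reduction
schemes of \cite{asi} and \cite{paing-jacot}. Example
\ref{ex:nonconvex} shows that an unbiased estimator with bounded
variance and expected cost need not exist in this situation. We will see
that the obstruction disappears when the class of models is convex.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General algorithms}
\label{sec:general}

A \emph{sample} is a sequence $(Y,X_1,X_2,\ldots)$. The real variable
$Y$ is the target and is not observed. The entries of $X=(X_i)_{i\ge1}$
take values in standard Borel spaces and can be read at a cost. They may
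be approximations of $Y$, level differences, inner samples in a nested
simulation, or branches of a split path. A \emph{list} is a finite
sequence $w=(i_1,\ldots,i_m)$ of distinct indices. We write
$X_w\defeq(X_{i_1},\ldots,X_{i_m})$, and $wi$ for $w$ extended by $i$.
Reading the entries of $w$ in order costs $\kappa(w)$, where an infinite
cost means that this is not allowed. The law of the sample is only known
to belong to a class $\cP$, and the task is to estimate
\[
  \theta(P)\defeq\E_PY.
\]
We assume throughout that $Y$ is integrable under each $P\in\cP$ and, to
avoid trivialities, that $\theta$ is not constant.

\begin{condition}
\label{cond:main}
The class $\cP$ and the cost $\kappa$ satisfy the following.
\begin{enumerate}[(i)]
\item \label{item:convex} $\cP$ is convex.
\item \label{item:finite} $\kappa(\emptyset)=0$ and
$\kappa(wi)\ge1\vee\kappa(w)$, and for each $b<\infty$ only finitely
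many lists have $\kappa(w)\le b$.
\item \label{item:dominated} For each list $w$ of finite cost, the laws
of $X_w$ under $P\in\cP$ have densities with respect to a common
$\sigma$-finite measure.
\end{enumerate}
\end{condition}

The finiteness in \eqref{item:finite} holds if a request costs at least
the number of bits needed to state it. Part \eqref{item:dominated} holds
if the entries take countably many values, as they do on a computer. The
substantial assumption is therefore convexity. It holds for any class
defined by bounds on expectations, such as bounds on weak errors, on
strong errors or on $\E\Delta_i^2$.

\begin{definition}[Algorithms]
\label{def:algorithm}
An \emph{algorithm} has access to independent copies
$X^{(1)},X^{(2)},\ldots$ of $X$, and to an independent random element
$U$ whose law does not depend on $P$. At each step, as a measurable
function of $U$ and of the values seen so far, it either reads a new
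entry $X_i^{(j)}$ or stops and returns a real number $T$. Copies are
opened in the order $j=1,2,\ldots$ and may be revisited at any time. The
cost is $K\defeq\sum_j\kappa(W_j)$, where $W_j$ is the list read from
copy $j$, and $K=\infty$ if the algorithm never stops.

The algorithm has \emph{independent randomisation} if $U$ alone
determines which entries are read. It is a \emph{one-sample} algorithm
if it opens at most one copy, and \emph{bounded} if $|T|$ and $K$ are
bounded by a constant for all inputs. It is \emph{unbiased} if, for all
$P\in\cP$, it stops almost surely and $\E_PT=\theta(P)$.
\end{definition}

The results of Sections \ref{sec:main} and \ref{sec:info} hold in two
settings, with the same proofs. Either all algorithms are allowed, or
all algorithms, in both the assumptions and the conclusions, are
required to have independent randomisation.

For a one-sample algorithm which reads the list $W$ and returns $Z$, let
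\begin{equation}
  p_w\defeq\P(W=w\mid X),\qquad
  \Delta_w\defeq\E\big(Z\charfun{W=w}\mid X\big).
  \label{eq:p-delta}
\end{equation}
These are integrals over $U$. They are functions of $X_w$ only, and do
not depend on $P$. Replacing $Z$ by $\Delta_W/p_W$ preserves the mean
and the cost, and does not increase the second moment.

\begin{definition}[Single term estimators]
A \emph{single term estimator} is a one-sample algorithm which returns
$c+Z$, where $c$ is a constant and $Z=\Delta_W/p_W$. Here
$p_w=\P(W=w\mid X)$, and $\Delta_w$ is a function of $X_w$ which vanishes
where $p_w=0$.
\end{definition}

With independent randomisation the $p_w$ are numbers, and this is the
estimator of Section \ref{sec:mlmc}, with levels indexed by lists. To
trade cost for variance we use a Poisson number of replicates, as in
\citet[Section 4]{vihola}. If $Z^{(j)}$ are independent realisations of
$Z$ and $N$ is an independent Poisson variable with mean $m>0$, then
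\begin{equation}
  c+\frac1m\sum_{j=1}^NZ^{(j)}
  \label{eq:poisson}
\end{equation}
has mean $c+\E_PZ$, variance $m^{-1}\E_PZ^2$ and expected cost $m\E_PK$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Debiasing an arbitrary algorithm}
\label{sec:main}

Since both the error and the cost may depend on $P$, we first combine
them into one risk, as is customary in sequential analysis. For $n\in\N$
let
\[
  r_n\defeq\inf\sup_{P\in\cP}\frac12\Big(n\,\E_P\big(T-\theta(P)\big)^2
  +\frac1n\E_PK\Big),
\]
where the infimum is over all algorithms, and let $r_n^\unb$ be the
infimum over unbiased algorithms. A method which attains mean square
error $\gamma^2/C$ for any budget $C$ has risk $\gamma$, on taking
$C=\gamma n$.

\begin{theorem}
\label{thm:main}
Suppose Condition \ref{cond:main} holds. Then
$\Gamma\defeq\lim_{n\to\infty}r_n$ exists in $(0,\infty]$, and
\[
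  r_n^\unb=\Gamma\qquad\text{for every }n\in\N.
\]
If $\Gamma<\infty$, there is an unbiased single term estimator $c+Z$
such that for all $P\in\cP$,
\begin{equation}
  \E_PZ^2+\Gamma^2\E_PK\le2\Gamma^2,\qquad\text{and consequently}\qquad
  \var_P(Z)\,\E_PK\le\Gamma^2.
  \label{eq:main}
\end{equation}
No unbiased single term estimator has a smaller worst-case IRE.
\end{theorem}

To restate this in the usual terms of MLMC, let $C(\epsilon)$ be the
infimum of $\sup_P\E_PK$ over algorithms with RMSE at most $\epsilon$ for
all $P\in\cP$. Define $C^\unb(\epsilon)$ likewise for unbiased
algorithms.

\begin{corollary}
\label{cor:complexity}
Suppose Condition \ref{cond:main} holds. Then
\[
  \Gamma^2\le\liminf_{\epsilon\to0}\epsilon^2C(\epsilon)
  \qquad\text{and}\qquad
  \sup_{\epsilon>0}\epsilon^2C^\unb(\epsilon)\le4\Gamma^2.
\]
With independent randomisation the factor $4$ can be removed, so that
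$\epsilon^2C(\epsilon)$ and $\epsilon^2C^\unb(\epsilon)$ both converge to
$\Gamma^2$.
\end{corollary}

The first inequality and \eqref{eq:main} give the statement in the
abstract. It is enough that the given algorithm has cost
$(\gamma^2+o(1))\epsilon^{-2}$ along one sequence $\epsilon\to0$. If only
the existence of an unbiased estimator is of interest, much weaker
guarantees suffice.

\begin{theorem}
\label{thm:equiv}
Under Condition \ref{cond:main}, the following are equivalent.
\begin{enumerate}[(i)]
\item \label{item:confidence} There is $B<\infty$ such that, for
arbitrarily small $\epsilon>0$, some algorithm satisfies
$\P_P(|T-\theta(P)|\le\epsilon)\ge2/3$ and $\E_PK\le B\epsilon^{-2}$ for
all $P\in\cP$.
\item \label{item:single} There is an unbiased single term estimator
with $\sup_{P\in\cP}\E_P(Z^2+K)<\infty$.
\end{enumerate}
If $\cP$ is closed under countable mixtures, they are also equivalent to
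each of the following.
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item \label{item:any-unbiased} Some unbiased algorithm has finite
variance and finite expected cost for each $P\in\cP$.
\item \label{item:tight} There are algorithms $T_n$ with costs $K_n$
such that, for each $P\in\cP$, the sequence
$\sqrt n\,|T_n-\theta(P)|+K_n/n$ is tight.
\end{enumerate}
\end{theorem}

Statement \eqref{item:tight} involves no moments and no uniformity in
$P$. When \eqref{item:confidence} fails, no unbiased algorithm has
bounded variance and expected cost. The next result shows that single
term estimators are still nearly optimal if a small bias is allowed.

\begin{theorem}
\label{thm:any-rate}
Suppose Condition \ref{cond:main} holds, and some algorithm has RMSE at
most $\epsilon>0$ and expected cost at most $C>0$ for all $P\in\cP$. Let
$\eta\in(0,1)$ and $\gamma\defeq\epsilon\sqrt C/(1-\eta)$. Then there is
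a single term estimator such that for all $P\in\cP$,
\[
  |c+\E_PZ-\theta(P)|\le\frac{\pi\epsilon}{\eta}
  \qquad\text{and}\qquad
  \E_PZ^2+\gamma^2\E_PK\le2\gamma^2.
\]
\end{theorem}

For $\eta=1/2$ and $m=C/2$, the average \eqref{eq:poisson} has expected
cost at most $C$ and mean square error at most
$(4\pi^2+16)\epsilon^2<(8\epsilon)^2$. Thus, at any budget and any rate
of convergence, no algorithm improves on the best average of independent
single term estimators by more than a factor $8$ in worst-case RMSE.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Information per unit cost}
\label{sec:info}

The proofs pass through a Lipschitz condition on $\theta$. For
$P,Q,Q'\in\cP$, let $d_P(Q,Q')$ be the smallest $d\ge0$ such that
\begin{equation}
  |\E_QZ-\E_{Q'}Z|\le d\sqrt{\E_PZ^2\,\E_PK}
  \label{eq:distance}
\end{equation}
for all bounded one-sample algorithms, with output $Z$ and cost $K$. We
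set $d_P(Q,Q')=\infty$ if there is no such $d$. This quantity depends on
$Q$ and $Q'$ only through $Q-Q'$, and is homogeneous in this difference.
Also,
\begin{equation}
  P'\ge aP\text{ with }a>0\qquad\text{implies}\qquad d_{P'}\le a^{-1}d_P.
  \label{eq:domination}
\end{equation}
For $\gamma>0$ and $\delta\ge0$, we say that $\mathrm L(\gamma,\delta)$
holds if
\[
  |\theta(Q)-\theta(Q')|\le2\delta+\gamma\,d_P(Q,Q')
  \qquad\text{for all }P,Q,Q'\in\cP.
\]

The first proposition shows that any accurate algorithm implies such a
condition. The reason is that $d^2$ bounds the Fisher information gained
per unit cost, however the algorithm moves between the copies. This
extends the sequential information inequality of \cite{wolfowitz}.

\begin{proposition}
\label{prop:info}
Suppose Condition \ref{cond:main} holds. Let $P_0,P_1\in\cP$ and
$P_u\defeq(1-u)P_0+uP_1$. Put $D\defeq|\theta(P_1)-\theta(P_0)|$, and
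assume $d_{P_u}(P_1,P_0)\le d<\infty$ for all $u\in(0,1)$.
\begin{enumerate}[(i)]
\item \label{item:info-mse} Suppose an algorithm has bounded mean square
error and expected cost on $\{P_u\}_{u\in[0,1]}$, and let $\bar M$ and
$\bar K$ be their averages under the density $2\sin^2(\pi u)$. Then
$D\le2\pi\sqrt{\bar M}+d\sqrt{\bar M\bar K}$.
\item \label{item:info-prob} Suppose an algorithm satisfies
$\P_{P_u}(|T-\theta(P_u)|\le\epsilon)\ge2/3$ and $\E_{P_u}K\le C$ for all
$u\in[0,1]$. Then $D\le2\epsilon\vee3\epsilon d\sqrt C$.
\end{enumerate}
\end{proposition}

The second proposition produces an estimator from the Lipschitz
condition.

\begin{proposition}
\label{prop:existence}
Suppose Condition \ref{cond:main} and $\mathrm L(\gamma,\delta)$ hold.
Then there is a single term estimator such that for all $P\in\cP$,
\begin{equation}
  |c+\E_PZ-\theta(P)|\le\delta\qquad\text{and}\qquad
  \E_PZ^2+\gamma^2\E_PK\le2\gamma^2.
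  \label{eq:existence}
\end{equation}
\end{proposition}

Propositions \ref{prop:info} and \ref{prop:existence} are proved in
Appendices \ref{app:info} and \ref{app:existence}, and Theorem
\ref{thm:equiv} in Appendix \ref{app:equiv}.

\begin{proof}[Proof of Theorem \ref{thm:any-rate}]
Let $P,Q,Q'\in\cP$ with $d_P(Q,Q')<\infty$, and take
\begin{equation}
  P_0\defeq(1-\eta)P+\eta Q',\qquad P_1\defeq(1-\eta)P+\eta Q.
  \label{eq:segment}
\end{equation}
By \eqref{eq:domination}, Proposition \ref{prop:info} applies with
$d=\eta\,d_P(Q,Q')/(1-\eta)$. Its first part gives
\begin{equation}
  |\theta(Q)-\theta(Q')|\le\frac{2\pi\sqrt{\bar M}}{\eta}
  +\frac{\sqrt{\bar M\bar K}}{1-\eta}\,d_P(Q,Q').
  \label{eq:key}
\end{equation}
Since $\bar M\le\epsilon^2$ and $\bar K\le C$, we obtain
$\mathrm L(\gamma,\pi\epsilon/\eta)$, and Proposition
\ref{prop:existence} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
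Define $\Gamma$ for the moment as the infimum of those $\gamma>0$ for
which $\mathrm L(\gamma,0)$ holds. If $P=(Q+Q')/2$, the left side of
\eqref{eq:distance} is at most $2\E_P(|Z|\charfun{K\ge1})$, so
$d_P(Q,Q')\le2$. As $\theta$ is not constant, $\Gamma>0$.

If $\Gamma<\infty$, then $\mathrm L(\Gamma,0)$ holds, and Proposition
\ref{prop:existence} gives an unbiased estimator satisfying the first
inequality in \eqref{eq:main}. The inequality of arithmetic and
geometric means gives $\E_PZ^2\,\E_PK\le\Gamma^2$. Taking $m=n\Gamma$ in
\eqref{eq:poisson} shows that $r_n\le r_n^\unb\le\Gamma$.

Suppose next that $r_n<\rho$ for infinitely many $n$. For these $n$
there are algorithms with $n\bar M+\bar K/n\le2\rho$ on every segment,
so that $\bar M\le2\rho/n$ and $\sqrt{\bar M\bar K}\le\rho$. Letting
$n\to\infty$ and then $\eta\to0$ in \eqref{eq:key} gives
$\mathrm L(\rho,0)$. Hence $\liminf_nr_n\ge\Gamma$, and so
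$r_n\to\Gamma$. Averaging $m$ independent runs of an unbiased algorithm
shows that $r_n^\unb\ge r^\unb_{mn}\ge r_{mn}$. Letting $m\to\infty$ we
conclude that $r_n^\unb=\Gamma$.

Finally, let $T$ be an unbiased one-sample algorithm. Apply
\eqref{eq:distance} to $(T-\theta(P))\charfun{K\vee|T|\le b}$, which is
computed by aborting before the cost exceeds $b$, and let $b\to\infty$.
Whenever $d_P(Q,Q')<\infty$, this gives
\[
  |\theta(Q)-\theta(Q')|\le d_P(Q,Q')\sqrt{\var_P(T)\,\E_PK}.
\]
Therefore $\sup_P\var_P(T)\E_PK\ge\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
If $\epsilon^2C(\epsilon)<\rho^2$ along a sequence $\epsilon\to0$, then
\eqref{eq:key} gives $\mathrm L(\rho,0)$ as above, so $\Gamma\le\rho$. If
$\Gamma<\infty$, the estimator in \eqref{eq:main} has
$\E_PZ^2\le2\Gamma^2$ and $\E_PK\le2$, and we take
$m=\epsilon^{-2}\sup_P\E_PZ^2$ in \eqref{eq:poisson}. With independent
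randomisation $\E_PK$ does not depend on $P$, so
$(\sup_P\E_PZ^2)\,\E K\le\Gamma^2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local efficiency, dependent randomisation and nested simulation}
\label{sec:examples}

Theorem \ref{thm:main} concerns the worst case, but it can be applied to
a small neighbourhood of one model. For $P\in\cP$, the classes
$\cP_\eta\defeq(1-\eta)P+\eta\cP$ satisfy Condition \ref{cond:main} and
decrease as $\eta\downarrow0$. Let $\Gamma(\cP_\eta)$ be their constants.
Then $\Gamma_P\defeq\lim_{\eta\downarrow0}\Gamma(\cP_\eta)$ is the local
asymptotic minimax risk at $P$, over all algorithms.

\begin{corollary}
Suppose Condition \ref{cond:main} holds and $\Gamma<\infty$. For every
$P\in\cP$,
\[
  \Gamma_P^2=\inf\var_P(Z)\,\E_PK,
\]
where the infimum is over single term estimators which are unbiased on
all of $\cP$ and satisfy $\sup_{Q\in\cP}\E_Q(Z^2+K)<\infty$.
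\end{corollary}
\begin{proof}
The mean, second moment and expected cost of a one-sample algorithm are
affine in the law. The estimator of Theorem \ref{thm:main} for
$\cP_\eta$ is unbiased at $P$ and at $(1-\eta)P+\eta Q$, and hence at
each $Q\in\cP$. Its second moment and expected cost are bounded on $\cP$
for the same reason. So the infimum is at most $\Gamma(\cP_\eta)^2$.
Conversely, for any estimator in the infimum, the worst-case IRE over
$\cP_\eta$ is at least $\Gamma(\cP_\eta)^2$, and it tends to the IRE at
$P$ as $\eta\to0$.
\end{proof}

The proof of Theorem \ref{thm:main} identifies $\Gamma$ as a Lipschitz
constant, so any three laws give a lower bound for it. In the setting of
Section \ref{sec:mlmc}, this recovers the familiar constant.

\begin{example}[Multilevel classes]
\label{ex:mlmc}
Let $X_i=\Delta_i$, $Y=\sum_i\Delta_i$ and
$\kappa(w)=\sum_{i\in w}\kappa_i$, where $1\le\kappa_i\to\infty$. Let
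$v_i>0$ and $\sum_i\sqrt{v_i}<\infty$. Let $\cP$ consist of all laws with
$\E\Delta_i^2\le v_i$, where $\Delta_i$ takes values in a fixed countable
set containing $\pm\sqrt{v_i}$. Then $\Gamma=\sum_i\sqrt{v_i\kappa_i}$ in
both settings.

The upper bound follows from \eqref{eq:rg}. For the lower bound, let
$\Delta_i=\sqrt{v_i}\,\xi_i$ under $P$, where $\xi_1,\ldots,\xi_m$ are
independent fair signs and $\xi_i=1$ for $i>m$. Let $Q$ have density
$1+ts$ with respect to $P$, where $s\defeq\sum_{i\le m}\sqrt{\kappa_i}\,\xi_i$
and $t>0$ is small. Then
$\theta(Q)-\theta(P)=t\sum_{i\le m}\sqrt{v_i\kappa_i}$. For a one-sample
algorithm, the unread signs are conditionally centred, so
\[
  \E_QZ-\E_PZ=t\,\E_P\bigg[Z\sum_{i\in W,\,i\le m}\sqrt{\kappa_i}\,\xi_i\bigg].
\]
The sum is a stopped martingale with second moment at most $\E_PK$. Thus
$d_P(Q,P)\le t$ and $\Gamma\ge\sum_{i\le m}\sqrt{v_i\kappa_i}$.
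\end{example}

In other classes the two settings differ, and randomisation by stopping
times, as proposed in \citet[Section 7]{vihola}, is indispensable. The
next example is a simplified digital payoff, in the spirit of the
adaptive refinement of \cite{giles-hajiali}.

\begin{example}[Dependent randomisation]
Let $Y\in\{-1,1\}$ and $X_i=Y\charfun{i\ge\tau}$, where $\tau\in\N$ is
the level at which the payoff is resolved. Let
$\kappa(w)=\sum_{i\in w}2^i$, and let $\cP$ consist of all laws with
$\P(\tau\ge i)\le2^{1-i}$ for all $i$.

Read the levels in order, continuing after each zero with probability
$2^{-1/2}$. Return $2^{(\tau-1)/2}Y$ if level $\tau$ is reached, and zero
otherwise. This estimator is unbiased, and its second moment and
expected cost are both at most $2\sum_{i\ge1}2^{-(i-1)/2}$.

With independent randomisation, however, $\Gamma=\infty$. Under $P$, let
$\P(\tau=i)=2^{-i}$ and let $Y$ be an independent fair sign. Let $Q$ have
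density $1+ts$, where $s\defeq2^\tau Y\charfun{\tau\le m}$. Then
$\theta(Q)-\theta(P)=tm$. If the largest index in $w$ is $i$, then
$\E_P(s\mid X_w)$ has second moment at most
$\sum_{\ell\le i}2^\ell\le2\kappa(w)$. Hence $d_P(Q,P)\le t\sqrt2$ and
$\Gamma\ge m/\sqrt2$ for every $m$.
\end{example}

The results also apply to nonlinear targets, for which the families of
interest are usually not convex; see \cite{blanchet-glynn} for debiasing
of smooth functions of a mean. Let $(S_\omega)_{\omega\in\Omega}$ be any
dominated family of laws on a standard Borel space, and let
$f:\Omega\to\R$. In nested simulation, a scenario $\omega$ is drawn from
an unknown law, $Y=f(\omega)$, and $X_1,X_2,\ldots$ are conditionally
independent draws from $S_\omega$, read in order at unit cost each. Call
$f$ \emph{canonical} if Theorem \ref{thm:equiv} \eqref{item:confidence}
holds for the class of all finitely supported scenario laws.

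\begin{corollary}
\label{cor:nested}
The function $f$ is canonical if and only if there is a sequential
estimator $T$, based on $K$ independent draws from $S_\omega$, such that
\[
  \E_\omega T=f(\omega)\quad\text{for all }\omega,
  \qquad\text{and}\qquad\sup_\omega\E_\omega(T^2+K)<\infty.
\]
Sums and products of canonical functions are canonical.
\end{corollary}
\begin{proof}
Constant $f$ is trivial. Otherwise the class satisfies Condition
\ref{cond:main}. A one-sample algorithm is unbiased with bounded second
moment and expected cost on this class exactly when it is so on the
individual scenarios. The first claim thus follows from Theorem
\ref{thm:equiv}. For the second, run the two estimators on separate
draws from $S_\omega$, and add or multiply the results.
\end{proof}

For example, if the mean of $f(\omega)$ can be computed at the canonical
rate for all scenario laws, then so can each of its higher moments. This
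statement does not mention unbiasedness, but its proof relies on it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Necessity of the conditions}
\label{sec:necessity}

In each of the following examples one part of Condition \ref{cond:main}
fails. The canonical rate is attainable, but no unbiased single term
estimator has bounded second moment and expected cost.

\begin{example}[Convexity]
\label{ex:nonconvex}
In Example \ref{ex:mlmc}, let $\kappa_i=2^i$ and keep only the point
masses with $\Delta_i=\pm2^{-i/2}$. Summing $m$ levels costs $O(2^m)$ and
gives error $O(2^{-m/2})$. All copies of $X$ are equal, so any algorithm
can be run on one sample. If it were unbiased with bounded second moment
and expected cost, it would remain so on the convex hull. But the hull
contains the laws $P$ and $Q$ of Example \ref{ex:mlmc} with
$v_i=2^{-i}$, and therefore has $\Gamma=\infty$.
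\end{example}

\begin{example}[Finitely many affordable lists]
Let $X_i\in\{-1,1\}$ each cost one, and let $\cP$ be defined by
$|\E X_i-\E Y|\le2^{-i}$ for all $i$. Averaging $X_i$ for a large $i$
gives the canonical rate. Suppose $T$ is unbiased, with $\E T^2\le B$ and
finite expected cost on $\cP$. Under $P$, let $Y=0$ and let the $X_i$ be
independent and centred. Under $Q$, let $Y=t\defeq2^{-m}$ and let the
$X_i$ be independent with means $t\charfun{i>m}$.

Let $N_m$ be the number of entries with $i>m$ that are read. The
Kullback--Leibler divergence between the laws of the run under $P$ and
$Q$ is at most $t^2\E_PN_m$, and it bounds their squared Hellinger
distance. The Cauchy--Schwarz inequality gives
$t=\E_QT-\E_PT\le2t\sqrt{B\,\E_PN_m}$. This is impossible for large $m$,
because $\E_PN_m\to0$.
\end{example}

\begin{example}[Domination]
Let the only readable entry be a random set $X_1\subset\N$, viewed as a
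point of $\{0,1\}^\N$, and let $\cP$ be defined by
$|\P(i\in X_1)-\E Y|\le2^{-i}$ for all $i$. The canonical rate is again
attainable. An unbiased single term estimator would give a Borel
function $z$ with $\E z(X_1)=\E Y$ on $\cP$. We use the classical category
argument against Borel finitely additive measures to rule this out.

Partition $\N$ into $A_1,\ldots,A_k$, where $k\in\{2,3\}$. Choosing one
part uniformly and setting $Y=1/k$ gives a law in $\cP$, so
$\sum_\ell z(A_\ell)=1$. We remain in $\cP$ after moving a small enough
mass from $A_1$ to a finite modification of $A_1$, so $z$ is invariant
under finite modifications. By the topological zero--one law
\citep[Section 8.K]{kechris}, $z$ equals a constant $z_0$ on a comeagre
set. All parts of a generic partition belong to that set, whence
$2z_0=1=3z_0$, a contradiction.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
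\section{Discussion}
\label{sec:discussion}

On a convex class, attaining the canonical rate and constructing an
unbiased estimator with bounded variance and expected cost are the same
problem, and they have the same optimal constant. The agreement between
MLMC and debiasing found by \cite{vihola} is thus not special to
multilevel methods. In searching for an optimal algorithm it is enough
to consider single term estimators, whose replicates can be run in
parallel without communication. In the other direction, to prove that
$\epsilon^2C(\epsilon)\to\infty$ for all algorithms it is enough to rule
out unbiased one-sample estimators.

The results have two main limitations. First, the cost counts only
simulation, as is usual in MLMC. The estimator solves a convex
feasibility problem in $(c,p_w,\Delta_w)$, but the proof gives no bound
on the work needed to find or evaluate these functions. Second, with
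dependent randomisation the constant is sharp for the risk $r_n$ and for
the IRE. When the worst cases of error and cost are taken separately,
Corollary \ref{cor:complexity} leaves a factor of at most $4$, and we do
not know whether this factor can be removed.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:info}}
\label{app:info}

Write $\E_u$ for expectation when the samples
$\xi^{(j)}=(Y^{(j)},X^{(j)})$ have law $P_u$, and let
$\theta_u\defeq\theta(P_u)$. The density
$s\defeq\ud(P_1-P_0)/\ud P_{1/2}$ satisfies $|s|\le2$ and $\E_{1/2}s=0$,
and $\ud P_u/\ud P_{1/2}=1+(u-\frac12)s$. Choose versions of
$s_w\defeq\E_{1/2}(s\mid X_w)$ bounded by $2$, with $s_\emptyset=0$.

The algorithm stops almost surely under each $P_u$. Let $\G$ be
generated by its \emph{record}, which consists of $U$ and of the
addresses and values read. There are countably many finite sequences of
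addresses. The event that the algorithm reads a given one and then stops
is determined by $U$ and the entries at these addresses. Splitting
according to these events gives two facts. First, given $\G$ the samples
are independent, and $\xi^{(j)}$ has its conditional law given the
entries read from it. Second, the law of the record under $P_u$ has
density
\[
  L_u=\prod_j\big(1+(u-\tfrac12)s_{W_j}(X^{(j)})\big)
\]
with respect to its law under $P_{1/2}$. The product has at most $K$
factors different from one, so it is a polynomial in $u$.

Fix $u\in(0,1)$ and let $s^u\defeq\ud(P_1-P_0)/\ud P_u$, which is bounded
and has mean zero under $P_u$. By Bayes' formula, the score is
$S\defeq\partial_u\log L_u=\sum_jS_j$, where
\[
  S_j\defeq\frac{s_{W_j}(X^{(j)})}{1+(u-\frac12)s_{W_j}(X^{(j)})}
  =\E_u\big(s^u(\xi^{(j)})\mid\G\big).
\]
The $S_j$ are uniformly bounded and centred, and at most $K$ of them are
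non-zero, so $\E_uS=0$. By conditional independence,
$\E_u(S_jS_k)=\E_u[s^u(\xi^{(j)})s^u(\xi^{(k)})]=0$ for $j\ne k$.

Fix $j$ and $b<\infty$, and define a one-sample algorithm as follows.
Run the given algorithm with the real sample as copy $j$, and with all
other copies drawn from the fixed law $P_u$ as part of the auxiliary
randomness. Return $S_j$ when it stops. Return zero instead if the next
read would make $\kappa(W_j)$ exceed $b$, or if the run would continue
forever on the other copies. This algorithm is bounded, and it has
independent randomisation if the given one has. Under $P_u$ its output
is $Z=S_j\charfun{\kappa(W_j)\le b}$, which is $\G$-measurable. Changing
the law of the real sample only, we obtain
\[
  \E_{P_1}Z-\E_{P_0}Z=\E_u\big[Zs^u(\xi^{(j)})\big]=\E_u(ZS_j)=\E_uZ^2.
\]
Now \eqref{eq:distance} gives $\E_uZ^2\le d^2\E_u\kappa(W_j)$. Let
$b\to\infty$ and sum over $j$. Orthogonality and Fatou's lemma yield
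\begin{equation}
  \E_uS^2\le d^2\,\E_uK.
  \label{eq:fisher}
\end{equation}

Part \eqref{item:info-mse} follows by the argument of the van Trees
inequality \citep{gill-levit}. The density
$\lambda(u)\defeq2\sin^2(\pi u)$ vanishes at $0$ and $1$, and
$\int_0^1(\lambda')^2/\lambda=4\pi^2$. For each record, integration by
parts gives
\[
  \int_0^1(T-\theta_u)\,\partial_u\big(L_u\lambda(u)\big)\,\ud u
  =(\theta_1-\theta_0)\int_0^1L_u\lambda(u)\,\ud u.
\]
Take expectations under $P_{1/2}$. By the Cauchy--Schwarz inequality,
which also justifies the use of Fubini's theorem,
\[
  D=\bigg|\int_0^1\E_u\Big[(T-\theta_u)\Big(S+\frac{\lambda'(u)}{\lambda(u)}\Big)\Big]
  \lambda(u)\,\ud u\bigg|
  \le\sqrt{\bar M}\,\sqrt{d^2\bar K+4\pi^2}.
\]

For \eqref{item:info-prob}, suppose $D>2\epsilon$ and let
$2\epsilon/D<h\le1$. The events $\{|T-\theta_0|\le\epsilon\}$ and
$\{|T-\theta_h|\le\epsilon\}$ are disjoint, so the laws of the record
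under $P_0$ and $P_h$ are at least $1/3$ apart in total variation. By
\eqref{eq:fisher},
\[
  \frac23\le\E_{1/2}|L_h-L_0|\le\int_0^h\E_u|S|\,\ud u\le hd\sqrt C.
\]
Letting $h\downarrow2\epsilon/D$ completes the proof.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:existence}}
\label{app:existence}

\subsection*{Finitely many laws}
Let $P_1,\ldots,P_m\in\cP$ and $\zeta>0$. We claim that there are
$c\in\R$ and a bounded one-sample algorithm such that for all $k\le m$,
\begin{equation}
  |b_k|\le\delta+\zeta\qquad\text{and}\qquad\rho_k\le2\gamma^2+\zeta,
  \label{eq:finite}
\end{equation}
where $b_k\defeq c+\E_{P_k}Z-\theta(P_k)$ and
$\rho_k\defeq\E_{P_k}(Z^2+\gamma^2K)$.

The attainable vectors $(b_k,\rho_k)_{k\le m}$ form a convex subset of
$\R^{2m}$, because we may average the constants and choose between
algorithms at random. Suppose it is disjoint from the convex set defined
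by \eqref{eq:finite}. A separating hyperplane then gives
$(\alpha,\beta)\ne0$, with all $\beta_k\ge0$, such that every attainable
vector satisfies
\begin{equation}
  \sum_k\beta_k\rho_k-2\sum_k\alpha_kb_k
  \ge(2\gamma^2+\zeta)\sum_k\beta_k+2(\delta+\zeta)\sum_k|\alpha_k|.
  \label{eq:separation}
\end{equation}
Since $c$ is arbitrary, $\sum_k\alpha_k=0$. By convexity of $\cP$ we can
therefore write $\sum_k\alpha_kP_k=t(Q-Q')$, where $Q,Q'\in\cP$ and
$2t=\sum_k|\alpha_k|$.

If $\beta=0$, then $t>0$. Multiplying $Z$ by arbitrary constants in
\eqref{eq:separation} shows that $\E_QZ=\E_{Q'}Z$ for every bounded
one-sample algorithm, so $d_Q(Q,Q')=0$. Taking $Z=0$ gives
$\theta(Q)-\theta(Q')\ge2(\delta+\zeta)$, which contradicts
$\mathrm L(\gamma,\delta)$.

Otherwise normalise so that $\sum_k\beta_k=1$. Let
$P\defeq\sum_k\beta_kP_k\in\cP$ and
$A\defeq t(\theta(Q)-\theta(Q')-2\delta)$. Then \eqref{eq:separation}
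implies
\[
  2t(\E_QZ-\E_{Q'}Z)-\E_PZ^2\le\gamma^2\E_PK+2(A-\gamma^2)-\zeta.
\]
The algorithm which reads nothing and returns zero gives $A>\gamma^2$,
and in particular $t>0$. For an algorithm which always reads something
we have $\E_PK\ge1$, so the right side is at most
$(2A-\gamma^2)\E_PK$. Maximising the left side over multiples of $Z$
gives
\begin{equation}
  t^2(\E_QZ-\E_{Q'}Z)^2\le(2A-\gamma^2)\,\E_PZ^2\,\E_PK.
  \label{eq:ratio}
\end{equation}
For a general algorithm, the event that something is read depends on $U$
only. If it has probability zero, \eqref{eq:ratio} is trivial. If it has
probability $a>0$, then conditioning on it divides $\E_QZ-\E_{Q'}Z$ and
$\E_PK$ by $a$, and multiplies $\E_PZ^2$ by at most $1/a$. So
\eqref{eq:ratio} holds for all bounded one-sample algorithms, that is,
$t^2d_P(Q,Q')^2\le2A-\gamma^2$.

On the other hand, $\mathrm L(\gamma,\delta)$ gives
$A\le\gamma t\,d_P(Q,Q')$. Hence $A^2\le\gamma^2(2A-\gamma^2)$, or
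$(A-\gamma^2)^2\le0$. This contradicts $A>\gamma^2$ and proves the claim.

\subsection*{Countably many laws}
Give $\cP$ the topology in which convergence means convergence of
$\theta(P)$, together with convergence in total variation of the law of
$X_w$ for each list of finite cost. By Condition \ref{cond:main}
\eqref{item:dominated}, it is induced by a map into a countable product
of separable metric spaces. So there is a dense sequence
$(P_k)_{k\ge1}$ in $\cP$.

For each $m$, take $c^m$ and an algorithm satisfying \eqref{eq:finite}
for $k\le m$ with $\zeta=1/m$. Define $p_w^m$ and $\Delta_w^m$ by
\eqref{eq:p-delta}. Let $q_w^m$ be the conditional probability, given
$X$, that the list read begins with $w$. Then $q^m_{wi}$ is a function of
$X_w$, and
\begin{equation}
  q^m_\emptyset=1,\qquad q_w^m=p_w^m+\sum_iq^m_{wi}.
  \label{eq:flow}
\end{equation}
This description is the sequence form of game theory \citep{stengel},
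and the limit below is related to the compactness of randomised stopping
times \citep{baxter-chacon}.

The sequence $(c^m)$ is bounded. For each pair $(k,w)$, the sequences
$(p_w^m)_{m\ge k}$ and $(\Delta_w^m)_{m\ge k}$ are bounded in $L^2(P_k)$.
Pass to a diagonal subsequence along which $c^m\to c$ and all these
sequences converge weakly. Enumerate the pairs. By Mazur's lemma, for
each $\ell$ there is one convex combination of terms with $m\ge\ell$
which is within $2^{-\ell}$ in norm of the limits for the first $\ell$
pairs. It corresponds to a random choice between algorithms, and
satisfies \eqref{eq:finite} for $k\le\ell$ with $\zeta=1/\ell$. We may
thus assume that $p_w^m$ and $\Delta_w^m$ converge in $L^2(P_k)$ and
$P_k$-almost surely, for all $k$ and $w$.

Define, pointwise,
\[
  q_w\defeq\liminf_{m\to\infty}q_w^m,\qquad
  p_w\defeq q_w-\sum_iq_{wi}.
\]
By \eqref{eq:flow} and Fatou's lemma, $p_w\ge\liminf_mp_w^m\ge0$
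everywhere. Consider the algorithm which, having read $w$, next reads $i$
with probability $q_{wi}/q_w$ and otherwise stops. Given $X$, it stops at
$w$ with probability $p_w$, so $\sum_wp_w\le1$. If the approximating
algorithms have independent randomisation, the $q_w$ are constants, and
so this algorithm has it too.

By Markov's inequality and Condition \ref{cond:main} \eqref{item:finite},
\[
  \sum_{\kappa(w)\le b}\E_{P_k}\Big[\lim_mp_w^m\Big]
  =\lim_m\sum_{\kappa(w)\le b}\E_{P_k}p_w^m\ge1-\frac2b.
\]
Letting $b\to\infty$ shows that, $P_k$-almost surely, $\sum_wp_w=1$ and
$p_w=\lim_mp_w^m$ for all $w$.

Let $\Delta_w\defeq\lim_m\Delta_w^m$ where this limit exists in $\R$ and
$p_w>0$, and $\Delta_w\defeq0$ elsewhere. Put $Z\defeq\Delta_W/p_W$. The
function $(y,p)\mapsto y^2/p$ is lower semicontinuous on
$\R\times[0,1]$, if it is given the value $\infty$ when $y\ne0=p$. By
Jensen's inequality and \eqref{eq:finite}, for $m\ge k$,
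\[
  \sum_w\E_{P_k}\bigg[\frac{(\Delta_w^m)^2}{p_w^m}
  +\gamma^2\kappa(w)p_w^m\bigg]\le2\gamma^2+\frac1m,
\]
where the sum is over lists of finite cost. Fatou's lemma shows that
$\lim_m\Delta_w^m=0$ almost surely on $\{p_w=0\}$, so
$\Delta_w^m\to\Delta_w$ in $L^2(P_k)$. It also shows that
$\E_{P_k}(Z^2+\gamma^2K)\le2\gamma^2$.

By the Cauchy--Schwarz and Markov inequalities,
$\sum_{\kappa(w)>b}\E_{P_k}|\Delta_w^m|=O(b^{-1/2})$ uniformly in
$m\ge k$, and the same holds for $\Delta_w$. Only finitely many other
lists remain, so $\sum_w\E_{P_k}\Delta_w^m\to\E_{P_k}Z$. This proves
\eqref{eq:existence} for every $P_k$.

\subsection*{All laws}
For bounded measurable $\phi$ and $b<\infty$, the function
\[
  P\mapsto\E_P\big[\phi(Z,K)\charfun{K\le b}\big]
  =\sum_{\kappa(w)\le b}\E_P\big[p_w\,\phi(\Delta_w/p_w,\kappa(w))\big]
\]
is continuous on $\cP$. Let $Z_b\defeq Z\charfun{K\vee|Z|\le b}$. It
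follows that $\E_PZ_b$, $\E_PZ_b^2$ and $\E_P\min\{K,b\}$ are continuous
in $P$. By density and monotone convergence,
$\E_P(Z^2+\gamma^2K)\le2\gamma^2$ for all $P\in\cP$. In particular, the
algorithm stops almost surely under each $P$. This bound also gives
\[
  |\E_PZ-\E_PZ_b|^2\le\E_PZ^2\;\P_P(K\vee|Z|>b)
  \le2\gamma^2\Big(\frac2b+\frac{2\gamma^2}{b^2}\Big).
\]
Thus $\E_PZ$ is a uniform limit of continuous functions of $P$, and the
bound on the bias extends from $(P_k)$ to $\cP$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:equiv}}
\label{app:equiv}

Clearly \eqref{item:single} implies \eqref{item:any-unbiased}. By
averaging independent runs, \eqref{item:single} implies
\eqref{item:confidence} and \eqref{item:any-unbiased} implies
\eqref{item:tight}. By Theorem \ref{thm:main}, it remains to derive
$\Gamma<\infty$ from \eqref{item:confidence} and from \eqref{item:tight}.

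Assume \eqref{item:confidence}. Apply Proposition \ref{prop:info}
\eqref{item:info-prob} to the segment \eqref{eq:segment} with $\eta=1/2$,
and let $\epsilon\to0$. This gives $\mathrm L(6\sqrt B,0)$.

Assume now that $\cP$ is closed under countable mixtures and that
\eqref{item:tight} holds. Then $\sup_P\E_P|Y|<\infty$, since otherwise
$Y$ would not be integrable under some mixture. Suppose $\Gamma=\infty$.
For each $k$, choose $P_k,Q_k,Q_k'\in\cP$ such that
\[
  D_k\defeq|\theta(Q_k)-\theta(Q_k')|>4^kd_k,\qquad\text{where}\quad
  d_k\defeq d_{P_k}(Q_k,Q_k').
\]
For $u$ in the compact metric space $[0,1]^\N$, let
\[
  P^u\defeq\sum_{k\ge1}2^{-k-1}\big(P_k+u_kQ_k+(1-u_k)Q_k'\big)\in\cP.
\]
The map $u\mapsto P^u$ is continuous in total variation, and
$u\mapsto\theta(P^u)$ is continuous. Let $F_m$ be the set of those $u$
for which
\[
  \P_{P^u}\big(|T_n-\theta(P^u)|\le mn^{-1/2},\ K_n\le mn\big)\ge\tfrac23
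  \qquad\text{for all }n\in\N.
\]
The event here involves at most $mn$ copies and is defined by a closed
interval for $T_n$. Its probability is therefore upper semicontinuous in
$u$, and $F_m$ is closed. By tightness the sets $F_m$ cover $[0,1]^\N$,
so by Baire's theorem some $F_m$ has an interior point. For every large
$k$, this $F_m$ contains a segment on which $u_k$ ranges over $[0,1]$ and
the other coordinates are fixed.

The laws at the ends of this segment differ by $2^{-k-1}(Q_k-Q_k')$, and
every law on it dominates $2^{-k-1}P_k$. By \eqref{eq:domination},
Proposition \ref{prop:info} applies with $d=d_k$ and $D=2^{-k-1}D_k$.
Abort $T_n$ before its cost exceeds $mn$, and use part
\eqref{item:info-prob} with $\epsilon=mn^{-1/2}$ and $C=mn$. Letting
$n\to\infty$ gives $2^{-k-1}D_k\le3m^{3/2}d_k$. For large $k$ this
contradicts $D_k>4^kd_k$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
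\end{document}
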